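# On the Hardness of Finding a Diverse and Representative Committee: A Single Short Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness in a committee election can be imposed through lower bounds on candidate groups (diversity) and on the winners of voter populations (representation). Relia showed that, under separable positional rules, finding a best committee that meets such bounds is NP-hard for every positive number of candidate attributes and of voter attributes. That proof has four cases and several kinds of gadgets. We prove the theorem by one short reduction from three-dimensional matching. For every non-constant positional scoring rule, hardness holds even if all lower bounds equal 1, no two attributes induce the same partition, and each population has a unique winning committee.

## 1 Introduction

A committee can be unfair to candidates or to voters. It may leave out a group of candidates, or it may contain nobody whom some population of voters would have elected. Diversity constraints address the first concern (Bredereck et al. 2018; Celis, Huang, and Vishnoi 2018), and representation constraints address the second. The DiRe Committee Winner Determination problem (DRCWD) of Relia (2022a) asks for a highest-scoring committee under both.

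Relia (2022b) proved that DRCWD is NP-hard under separable positional rules for every number $\mu\ge1$ of candidate attributes and every number $\pi\ge1$ of voter attributes. The force of this theorem is that no attribute may be trivial or duplicate another. Its proof treats $\mu=1$, $\mu=2$, odd $\mu\ge3$, and even $\mu\ge4$ separately. The first two cases extend an earlier reduction. The last two use four kinds of dummy candidates and rankings with seven segments.

Our contribution is one reduction for all of these cases. It rests on making $k$ copies of every candidate, where $k$ is the committee size. Each candidate group is then large enough to contain a whole committee, and we let some population elect such a committee. The two kinds of constraints now encode the same matching problem, so one argument handles both.

## 2 Related Work

### 2.1 Complexity of Diversity Constraints

Bredereck et al. (2018, Theorem 9) reduce three-dimensional matching to committee selection with three attributes and with lower and upper bounds equal to 1. We borrow their encoding, in which triples are candidates and coordinates are attributes. Celis, Huang, and Vishnoi (2018) give related reductions from hypergraph matching and vertex cover. Neither model has voter populations.

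### 2.2 Complexity of Diversity and Representation Together

Relia (2022a) proves hardness from vertex cover for $\mu\ge3$ and $\pi=0$. The same paper covers $\pi\ge1$ after relaxing the requirements on candidate attributes, and Relia (2022b) restores those requirements. We take two ideas from these papers: a population's winning committee can express a covering condition, and duplicated voters can supply further voter attributes.

Repeating a coordinate to raise the dimension of a matching problem is a standard device. So is equalizing positional scores by cyclic shifts, which is common in work on possible winners (e.g., Xia and Conitzer 2011). Copies of triples also serve as candidates in a recent reduction concerning axioms for approval-based rules (arXiv:2612.37812).

The closest work is thus that of Bredereck et al. (2018) and Relia (2022a,b). Compared with the existing proofs for DRCWD, ours (i) has no parity cases and builds on no earlier hardness result for elections, (ii) uses the lower bound 1 throughout, and (iii) does not depend on tie-breaking.

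## 3 Preliminaries and Notation

**Multiwinner Elections.** Write $[r]=\{1,\dots,r\}$. An election has a set $C$ of $m$ candidates and a set $V$ of voters, each of whom ranks all of $C$. A *committee* is a subset of $C$ of a prescribed size $k$.

**Candidate Groups.** Each of $\mu$ candidate attributes partitions $C$ into nonempty *groups*. Every group $G$ has a lower bound $l^D_G$. A committee $W$ meets the *diversity constraints* if $|W\cap G|\ge l^D_G$ for all $G$.

**Voter Populations.** Each of $\pi$ voter attributes partitions $V$ into nonempty *populations*. Every population $P$ comes with its winning committee $W_P$ and a lower bound $l^R_P$. A committee $W$ meets the *representation constraints* if $|W\cap W_P|\ge l^R_P$ for all $P$.

**Multiwinner Voting Rules.** A positional scoring rule specifies, for each $m\ge2$, numbers $s_1\ge\dots\ge s_m\ge0$. As usual, the rule is non-constant, meaning that $s_1>s_m$.¹ A voter awards $s_p$ points to the candidate in position $p$. The associated monotone, separable function $\mathtt f$ gives a committee the total number of points of its members. The committee $W_P$ maximizes this total when only the voters of $P$ are counted.

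**Definition 1 (DRCWD).** A *DiRe committee* is a committee that meets both kinds of constraints. Given the data above, DRCWD asks for a DiRe committee that maximizes $\mathtt f$, or for a report that no DiRe committee exists.

¹ If $s_1=s_m$, all committees tie. The reduction below still applies if the input may name any tied winner as $W_P$, but $W_P$ is of course no longer unique.

## 4 Classification of Complexity

The only outside result we use is the NP-completeness of *three-dimensional matching*, or 3DM (Karp 1972). An instance is a set $T_0\subseteq[q]^3$. The question is whether $T_0$ contains a *perfect matching*, that is, $q$ triples that take every value of $[q]$ exactly once in each coordinate. We may assume that every value occurs in each coordinate of $T_0$, since otherwise the answer is no.

Relia (2022b) places two requirements on both candidate and voter attributes. Each attribute must have at least two parts, and any two attributes must differ in their partitions or in their lower bounds. Condition (b) below implies both. The case $\mu,\pi\ge1$ of the following theorem therefore contains Theorems 1–4 of that paper.

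**Theorem 1.** *Fix integers $\mu,\pi\ge0$ with $\pi\ge1$ or $\mu\ge3$, and let $\mathtt f$ arise from any non-constant positional scoring rule. Then DRCWD is NP-hard. In fact, it is NP-hard to decide whether a DiRe committee exists, even when*

- *(a) every lower bound equals 1;*
- *(b) every attribute has at least two parts, and no two attributes induce the same partition; and*
- *(c) each $W_P$ is the unique highest-scoring committee of $P$.*

*Proof.* Let $T_0\subseteq[q]^3$ be an instance of 3DM.

### PART I: Construction

**Committee Size:** Let $\ell=\max(3,\mu)$ and $k=q+|T_0|+\ell$.

**Candidates:** Let $T\subseteq[k]^\ell$ consist of

- an *old* tuple $(x,y,z,\dots,z)$ for each $(x,y,z)\in T_0$;
- a *diagonal* tuple $(a,\dots,a)$ for each $a$ with $q<a\le k$;
- the tuple $t^*=(q+1,\dots,q+\ell)$, whose only purpose is to tell the attributes apart.

All entries of old tuples are at most $q$, and all entries of the other tuples exceed $q$. The candidate set is $C=T\times[k]$, so $m=k|T|>k$. We call $(t,1)$ the *first copy* of $t$.

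**Candidate Groups:** For $i\in[\ell]$ and $a\in[k]$, let
$$T_{i,a}=\{t\in T: t_i=a\},\qquad G_{i,a}=T_{i,a}\times[k].$$
Note that $1\le|T_{i,a}|\le\max(|T_0|,2)\le k$. Attribute $i\in[\mu]$ partitions $C$ into the $k\ge2$ groups $G_{i,1},\dots,G_{i,k}$. These partitions are distinct, because the first copies of $t^*$ and $(q+i,\dots,q+i)$ share a group under attribute $i$ and under no other.

**Voters and Preferences:** For each $i\in[3]$ and $a\in[k]$, choose a set $W_{i,a}$ of exactly $k$ candidates with
$$T_{i,a}\times\{1\}\ \subseteq\ W_{i,a}\ \subseteq\ G_{i,a}.\tag{1}$$
This is possible because the left side has at most $k$ elements and the right side has at least $k$.

Fix an order of $W_{i,a}$ and an order of $C\setminus W_{i,a}$. The *block* $B_{i,a}$ has $k(m-k)$ voters. Its $r$-th voter ranks $W_{i,a}$ above $C\setminus W_{i,a}$, with each of the two orders shifted cyclically by $r$ places. The voter set consists of $\pi+1$ copies of every block.

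**Voter Populations:** For each block $B_{i,a}$, attribute $j\in[\pi]$ forms one population from its first $j$ copies and another from its remaining $\pi+1-j$ copies. Both populations are given the committee $W_P=W_{i,a}$. Each voter attribute has $6k$ parts, and different values of $j$ give different partitions. Thus (b) holds.

**Diversity and Representation Constraints:** Every lower bound is 1, so (a) holds.

There are $O(k^2)$ candidates and $O((\pi+1)k^4)$ voters. The construction takes polynomial time and does not depend on the scoring rule.

### PART II: Proof of Correctness

We first verify (c).

**Claim 1.** *A population made of copies of $B_{i,a}$ has $W_{i,a}$ as its unique highest-scoring committee.*

In such a population, each member of $W_{i,a}$ occupies the positions $1,\dots,k$ equally often. Each other candidate occupies the positions $k+1,\dots,m$ equally often. Their respective average scores are the two ends of the chain
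$$\frac{s_1+\dots+s_k}{k}\ \ge\ s_k\ \ge\ s_{k+1}\ \ge\ \frac{s_{k+1}+\dots+s_m}{m-k}.$$
Equality throughout would force $s_1=s_m$. Hence every member of $W_{i,a}$ scores strictly more than every other candidate, which proves Claim 1.

**Claim 2.** *$T_0$ contains a perfect matching if and only if a DiRe committee exists.*

($\Rightarrow$) Take the $q$ old tuples of a perfect matching and the $k-q$ diagonal tuples. These $k$ tuples take every value of $[k]$ in each of the $\ell$ coordinates. Their first copies therefore form a committee that intersects every set $T_{i,a}\times\{1\}$. This committee intersects every group and, by (1), every $W_{i,a}$. So it is a DiRe committee.

($\Leftarrow$) Let $W$ be a DiRe committee. Then
$$W\cap G_{i,a}\neq\emptyset\qquad\text{for all } i\in[3],\ a\in[k].\tag{2}$$
If $\pi\ge1$, this follows from the representation constraints and (1). If $\mu\ge3$, it is part of the diversity constraints.

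For each $i\in[3]$, the $k$ sets in (2) are disjoint and $|W|=k$. So the members of $W$ take every value of $[k]$ exactly once in coordinate $i$. The values in $[q]$ are taken precisely by those members that are copies of old tuples. There are thus $q$ such members, and their first three coordinates form a perfect matching in $T_0$. This proves Claim 2.

An algorithm for DRCWD decides in particular whether a DiRe committee exists, and so it decides 3DM. The same holds for the decision version of DRCWD, with score threshold 0. $\square$

Relia (2022b) also observes, for $\mu\ge3$ and $\pi\ge1$, that hardness survives when either kind of constraint is switched off. Our construction gives this as well.

**Corollary 1.** *Let $\mathtt f$ be as in Theorem 1. On instances satisfying (b) and (c), DRCWD is NP-hard*

1. *for all $\mu\ge0$ and $\pi\ge1$, even if every $l^D_G=0$;*
2. *for all $\mu\ge3$ and $\pi\ge0$, even if every $l^R_P=0$.*

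*Proof.* Lowering bounds preserves the forward direction of Claim 2. In the backward direction, (2) follows from the representation constraints alone when $\pi\ge1$, and from the diversity constraints alone when $\mu\ge3$. $\square$

## 5 Conclusion

One reduction shows that DRCWD is NP-hard under every non-constant positional scoring rule whenever there is at least one voter attribute or there are at least three candidate attributes. The inclusions in (1) let either kind of constraint carry the hardness, and cyclic shifts make the construction independent of the rule. The remaining settings, $\mu\le2$ with $\pi=0$, are the polynomial-time cases treated in earlier work (Bredereck et al. 2018; Relia 2022a). Our populations have highly varied rankings, so the reduction leaves open what happens on restricted domains such as single-peaked preferences.
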